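# Dimensionality reduction without spectral gaps: the risk of principal component regression for every Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on the leading $k$ empirical principal components (PCA-OLS, or principal component regression) can avoid the risk peak of ordinary least squares. For general covariances, existing finite-sample results control its risk up to constant factors at best, and exact formulas require the number of features $p$ to grow in proportion to the number of samples $n$. We give explicit finite-sample formulas for its bias and variance. They hold for Gaussian features with any covariance, any $p$, any regression coefficients, and any $k$ up to a fixed fraction of $n$. No spectral gap, effective-rank or edge-regularity condition is used. Up to powers of $\log n$, the error in the variance is $\sigma^2/n$, and the error in the square root of the bias term is $n^{-1/2}$ times an explicit norm of the coefficients. We show that no deterministic formula can improve either error in general, apart from the logarithms. For power-law data models, the formulas give the excess risk with relative error $k^{-1/2}$, again up to logarithms.

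## 1. Dimensionality reduction and generalization in regression

Discarding the small singular values of the design is one of the oldest ways to regularize a regression. Huang, Hogg and Villar [11] studied it as a remedy for the peak in the double-descent curve. Let $\lambda_1\ge\dots\ge\lambda_p$ be the population eigenvalues, and let $Q$ project onto the discarded components. Their main theorem bounds the squared bias $\mathbb B$ and the variance $\mathbb V$ by

$$
\lambda_p\|Q\beta\|^2\le\mathbb B\le\|\beta\|^2(M+\lambda_{k+1}),\qquad
\frac{\sigma^2}{n}\frac{k\lambda_p}{\lambda_1+M}\le\mathbb V\le\frac{\sigma^2}{n}\frac{k\lambda_1}{\lambda_k-M}. \tag{1}
$$

Here $M$ is a high-probability bound on the operator-norm error of the empirical covariance, and $M<\lambda_k$ is assumed. The two sides can be arbitrarily far apart, and the assumption already fails for isotropic features with $p\ge n$. This leaves two research questions. Can each pair of bounds be replaced by a single deterministic value, for every covariance (RQ1)? How accurate can such a value be (RQ2)?

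One line of work sharpens the inequalities. Hucker and Wahl [12] prove upper bounds that account for the regularizing effect of a heavy spectral tail. Kim, Fu, Bartlett, Lee and Wu [13] improve these and add lower bounds, all up to constant factors. Their upper and lower bias bounds use different critical indices, and need not match when population eigenvalues lie near the cutoff.

A second line of work computes the risk. Green and Romanov [9] find its limit when $p/n$ converges, assuming a compactly supported limiting spectrum with regular edges and finitely many spikes. Dimension-free formulas were established for ridge regression by Cheng and Montanari [6], and for analytic spectral filters by Cheng [5]. Related formulas were derived under approximations in [19]. The cutoff in PCA-OLS is discontinuous, and [5, Section 6] poses the extension to this estimator as an open problem. We solve that problem for Gaussian features.

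Section 2 defines the deterministic bias and variance, and Section 3 summarizes our contributions. The results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

## 2. Principal component regression: Problem setup and notation

We observe independent pairs $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=x_i^\top\beta+\epsilon_i$ for $i=1,\dots,n$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$.

Write the design as $X=\sqrt n\,Z\Sigma^{1/2}$, where $Z$ has independent columns $g_j\sim\mathcal N(0,I_n/n)$. The empirical covariance $\hat\Sigma=X^\top X/n$ has eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_p$ and eigenvectors $\tilde u_i$. The Gram matrix is $K=Z\Sigma Z^\top$.

**PCA-OLS:** For $1\le k<\min\{n,p\}$, the estimator performs least squares on the span of $\tilde u_1,\dots,\tilde u_k$. Its risk given $X$ is $\mathbb B+\mathbb V+\sigma^2$ [11], where

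$$
\mathbb B=\|\Sigma^{1/2}Q\beta\|^2,\qquad
\mathbb V=\frac{\sigma^2}{n}\sum_{i\le k}\frac{d_i}{\tilde\lambda_i},\qquad
Q=\sum_{i>k}\tilde u_i\tilde u_i^\top,\qquad d_i=\tilde u_i^\top\Sigma\tilde u_i .
$$

**The Marchenko–Pastur law:** There is a unique probability measure $\mu$ on $[0,\infty)$ such that $m(z)=\int(x-z)^{-1}d\mu(x)$ and $\omega=-1/m$ satisfy

$$
z=\psi(\omega):=\omega+\frac1n\sum_{j=1}^p\frac{\lambda_j\omega}{\omega-\lambda_j},\qquad z\in\mathbb C\setminus[0,\infty); \tag{2}
$$

see [17]. It depends only on $n$ and $\Sigma$. We let $\theta>0$ be any number with

$$\mu((\theta,\infty))=k/n .$$

Lemma 4 shows that one exists.

**Overlap measures:** The function $zm(z)$ has nonnegative imaginary part on the upper half-plane. Hence $-1/(z+\lambda_jzm(z))$ preserves that half-plane. It is also positive on the negative axis and behaves like $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\nu_j$ on $[0,\infty)$, which means

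$$
r_j(z):=\frac1{1+\lambda_jm(z)}=\int\frac{z}{z-x}\,d\nu_j(x). \tag{3}
$$

These are finite-sample versions of the eigenvector overlaps of Ledoit and Péché [15]. Put

$$\nu_\Sigma=\frac1n\sum_j\lambda_j\nu_j,\qquad \nu_\beta=\sum_j\beta_j^2\nu_j .$$

**Deterministic bias and variance:** Define

$$
\overline{\mathbb V}=\sigma^2\int_{x>\theta}\frac{d\nu_\Sigma(x)}{x},\qquad
\overline{\mathbb B}=\int x\,\varphi(x)^2\,d\nu_\beta(x), \tag{4}
$$

where

$$
\varphi(x)=1+\int_{s>\theta}\frac{d\nu_\Sigma(s)}{s-x}\quad(x<\theta),\qquad
\varphi(x)=\int_{s<\theta}\frac{d\nu_\Sigma(s)}{x-s}\quad(x>\theta).
$$

Atoms at zero are included in all integrals. The error in the bias will be measured by

$$
S(z)=\sum_j\lambda_j\beta_j^2|r_j(z)|^2,\qquad
S=\sup\Big\{S(z):\ z\notin[0,\infty),\ \big||z|-\theta\big|\le\theta n^{-1/15}\Big\}.
$$

## 3. Cutoffs, gaps, and fluctuations: Our contributions

Theorem 1 shows that (4) describes the bias and variance for every covariance, which answers RQ1. Its constants do not depend on $p$, $\Sigma$ or $\beta$. Compared with [11, 12, 13], it identifies the risk with its exact constant, including when many population eigenvalues lie at the cutoff. Compared with [9], it gives a rate and needs no limiting spectrum or relation between $p$ and $n$. Compared with [5], it treats the hard cutoff, located at the random eigenvalue $\tilde\lambda_k$.

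Theorem 2 shows that both error terms have the size of actual fluctuations, up to logarithms. This answers RQ2.

The proof replaces the cutoff by a very steep rational filter. It approximates each column of the filtered matrix as a vector, and then combines the columns using the sign symmetry of the design. This controls $\sqrt{\mathbb B}$ directly, so the error in $\mathbb B$ shrinks with the bias itself.

Several tools are borrowed. We estimate resolvents by the method of stochastic characteristics [10, 21], which was applied to block linearizations of covariance matrices in [16]. A related interpolation appears in [5, 6], and [14] proves local laws under regularity assumptions. The splitting of the spectrum into a head and a tail follows [3, 12]. We also need a uniform form of the exact separation of Bai and Silverstein [1], which we derive from the mean correction in their central limit theorem [2]. We prove all of these in the forms that we use.

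## 4. The risk of PCA-OLS

**Theorem 1.** *There is an absolute constant $a$ with the following property. Let $\delta\in(0,1)$, $D>0$ and $n\ge n_0(\delta,D)$. For every $p$, $\Sigma$, $\beta$, $\sigma$ and every $1\le k<p$ with $k\le(1-\delta)n$, with probability at least $1-n^{-D}$,*

$$
\Big|\sqrt{\mathbb B}-\sqrt{\overline{\mathbb B}}\Big|\le(\log n)^a\sqrt{\frac Sn},\qquad
\big|\mathbb V-\overline{\mathbb V}\big|\le(\log n)^a\,\frac{\sigma^2}{n}. \tag{5}
$$

*Moreover, for a constant $C$ depending only on $\delta$,*

$$
\frac Sn\le C\max_{j:\,\lambda_j\le C\theta}\lambda_j\beta_j^2+\frac Cn\sum_j\lambda_j\beta_j^2\Big(\frac{\theta}{\lambda_j+\theta}\Big)^2. \tag{6}
$$

Appendix A contains the proof. To read the errors, recall that $\sigma^2/n$ is the classical variance cost of fitting one coefficient. The first term in (6) is the bias cost of dropping one coordinate. The second is $1/n$ times the population bias of ridge regression with penalty $\theta$.

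For example, suppose $\beta^\top\Sigma\beta=O(1)$ and $\max_j\lambda_j\beta_j^2=O(1/n)$. Then $S=O(1)$ whatever the spectrum, and the errors in (5) are $n^{-1/2}$ and $\sigma^2n^{-1}$ up to logarithms. For a concentrated $\beta$, the same holds whenever $|1+\lambda_jm|$ is bounded below on the annulus that defines $S$.

Stieltjes inversion gives $\overline{\mathbb V}=\sigma^2\int_{x>\theta}|x\,m(x)|^{-2}d\mu(x)$, the finite-sample form of the limiting variance in [9]. The limiting bias in [9] has separate null-space, bulk and outlier terms. In (4), one integral of a square covers all three.

The next result shows that the accuracy in (5) cannot be improved in general, except for the logarithms.

**Theorem 2.** *Let $\Sigma=I_p$, $p=\lfloor n/2\rfloor$, $k=p-1$, $\beta\ne0$ and $\sigma>0$. There is an absolute $c>0$ such that, for all large $n$ and all deterministic $B,V\ge0$, each of the events*

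$$
\big|\sqrt{\mathbb B}-\sqrt B\big|\ge c\sqrt{S/n},\qquad|\mathbb V-V|\ge c\,\sigma^2/n
$$

*has probability at least $1/2$.*

We prove it in Appendix B.

**Relative error for power-law data models.** When the spectrum decays, the excess risk tends to zero and a relative guarantee is needed.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\lambda_j\asymp j^{-\alpha}$ and $\lambda_j\beta_j^2\asymp j^{-\gamma}$ with $\alpha,\gamma>1$, and that $\sigma\asymp1$. If $p\ge3k$ and $k\ge(\log n)^{3a}$, then for large $n$, with probability at least $1-n^{-D}$,*

$$
\left|\frac{\mathbb B+\mathbb V}{\overline{\mathbb B}+\overline{\mathbb V}}-1\right|\le\frac{C(\log n)^a}{\sqrt k}.
$$

*Here $C$ depends only on $\delta$ and the constants of the model.*

The proof is in Appendix C. The corollary covers ranks from polylogarithmic up to a fixed fraction of $n$, and every smoothness $\gamma>1$. It includes $\gamma\le\alpha+1$, where $\|\beta\|$ and the upper bias bound in (1) diverge as $p\to\infty$.

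## 5. Discussion

Without a gap, the empirical principal subspace need not be close to any population subspace. Theorem 1 shows that the risk is nevertheless predictable. The relevant cutoff is a quantile of the Marchenko–Pastur law, and the mixing of eigenvectors across it is described by $\varphi$.

The result has limitations. It concerns Gaussian features, while [5, 9] and the upper bounds of [12, 13] allow more general distributions. It excludes ranks with $k/n\to1$. The variance error is additive, so it gives relative accuracy only when $\overline{\mathbb V}$ exceeds $(\log n)^a\sigma^2/n$. Finally, we have not tried to optimize $a$, $n_0$ or the exponent $1/15$.

## Appendix A. Proof of Theorem 1

We use the following standard results. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**(F1) Marchenko–Pastur theorem [17].** Replace $n$ by $Nn$ and repeat each $\lambda_j$ exactly $N$ times. As $N\to\infty$, the empirical spectral distribution of $K$ converges weakly to $\mu$, almost surely.

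**(F2) Gram matrices** (Bernstein's inequality and a net; see [3, 20]). There is an absolute $C_0$ such that, for diagonal $\Lambda\succeq0$ and $s\ge1$, with probability at least $1-e^{-ns}$,
$$\big\|Z\Lambda Z^\top-n^{-1}(\operatorname{tr}\Lambda)I\big\|\le C_0s\big(\|\Lambda\|+\sqrt{\operatorname{tr}\Lambda^2/n}\big).$$

**(F3) Smallest singular value [7].** A fixed set of $l\le n$ columns of $Z$ has smallest singular value at least $1-\sqrt{l/n}-s$, with probability at least $1-e^{-ns^2/2}$.

**(F4) Hanson–Wright inequality and Gaussian concentration [4, 20].** Let $g$ be a standard Gaussian or Rademacher vector, $A$ a fixed matrix, and $s\ge1$. Each of the bounds
$$|g^\top Ag-\operatorname{tr}A|\le Cs\|A\|_F,\qquad\big|\|Ag\|-\|A\|_F\big|\le Cs\|A\|$$
has probability at least $1-e^{-s}$. Also, $\mathbf P(Z\in\mathcal A)\,\mathbf P(\operatorname{dist}_F(Z,\mathcal A)>s)\le e^{-ns^2/4}$ for every measurable set $\mathcal A$.

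**Conventions.** Put $\ell=\log n$ and take $n$ large. Constants $c,C$, and those implicit in $\asymp$, depend only on $\delta$ and $D$. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it has probability at least $1-n^{-D}$ once $n\ge n_0(\delta,D)$. We write $\xi\prec\zeta$ if $|\xi|\le C\ell^b\zeta$ w.o.p. for an absolute exponent $b$. Divided differences are written $f[z,z']$.

To avoid union bounds over $p$ coordinates, we use the following **summation rule**. Suppose that $0\le\xi_j\prec\zeta_j$ uniformly in $j$, with deterministic $\zeta_j$. Suppose also that $\mathbb E[\xi_j^2\mathbf 1_\Omega]\le n^C\zeta_j^2$ for one event $\Omega$ that holds w.o.p. Then $\sum_j\xi_j\prec\sum_j\zeta_j$. Indeed, Cauchy–Schwarz gives
$$\mathbb E\sum_j\xi_j\mathbf 1_\Omega\mathbf 1\{\xi_j>C\ell^b\zeta_j\}\le n^{(C-D')/2}\sum_j\zeta_j$$
for any $D'$, and Markov's inequality applies.

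### A.1. Deterministic scales

Let $\eta=\eta(z)=\operatorname{dist}(z,[0,\infty))$, $d\tau=x\,d\nu_\Sigma$ and $s_j=r_j-1=\lambda_j/(\omega-\lambda_j)$. Then $\lambda_jr_j=\omega s_j$, and $|\omega|\ge\eta$. By (2) and (3),

$$
\omega-z=-\frac1n\sum_j\lambda_jr_j=z\int\frac{d\nu_\Sigma(x)}{x-z}=-\frac{\operatorname{tr}\Sigma}n+\int\frac{d\tau(x)}{x-z}. \tag{7}
$$

Taking imaginary parts, and using continuity on the negative axis, gives

$$
\kappa(z):=1+\int\frac{d\tau(x)}{|x-z|^2}=\frac{\operatorname{Im}\omega}{\operatorname{Im}z}=|\omega|^2\int\frac{d\mu(x)}{|x-z|^2}=\Big(1-\frac1n\sum_j|s_j|^2\Big)^{-1}. \tag{8}
$$

We record three consequences.

* We have $\sum_j|s_j|^2<n$. So $r_j$ is bounded, and $\nu_j$ has a locally bounded density on $(0,\infty)$. Equation (2) says $n(1+zm)=\sum_j(1-r_j)$, so $n\mu=\sum_j\nu_j$ on $(0,\infty)$.
* The derivative $\psi'(\omega)=1-n^{-1}\sum_js_j^2$ has real part at least $1/\kappa$. Thus $|\omega'|\le\kappa$ and $\operatorname{Re}\omega'>0$. In particular, $\operatorname{Im}\omega$ increases along vertical lines in the upper half-plane.
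* If $|z'-z|\le C\eta(z)$ and $\eta(z')\ge c\eta(z)$, then $|x-z'|\asymp|x-z|$ for all $x\ge0$. Hence $\kappa$ and $|\omega|$ are comparable at $z$ and $z'$.

Put $b_l=n^{-1}\sum_{j>l}\lambda_j$, $v_l=(n^{-1}\sum_{j>l}\lambda_j^2)^{1/2}$ and $\lambda_{p+1}=0$. By (2),
$$z-b_l=\omega+\frac1n\sum_{j\le l}\omega s_j+\frac1n\sum_{j>l}\lambda_js_j .$$
Cauchy–Schwarz and $\lambda_j=|s_j||\omega-\lambda_j|$ give

$$
|z-b_l|\le|\omega|\big(1+\sqrt{l/n}\big)+v_l,\qquad v_l\le|\omega|+\lambda_{l+1}. \tag{9}
$$

**Lemma 4.** *Let $x_*=(\delta/4)^2\lambda_{k+1}+\max_{k<l\le p}\{b_l-C_0(\lambda_{l+1}+v_l)\}$.*

1. *$\theta$ exists, $\theta\ge x_*\ge c(\lambda_{k+1}+b_k)$, and $\tilde\lambda_{k+1}\ge x_*$ w.o.p.*
2. *$|\omega(z)|\le C(|z|+\theta)$.*
3. *If $|z|\ge x_*$, then $\lambda_{k+1}\le C|\omega(z)|$.*
4. *The event $\Omega=\{\Sigma\preceq C(\hat\Sigma+\theta I)\}$ holds w.o.p.*

*Proof.* (1) For the maximizing $l$,
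$$K\succeq\lambda_{k+1}Z_{\le k+1}Z_{\le k+1}^\top+Z_{>l}\Sigma_{>l}Z_{>l}^\top .$$
By (F2), (F3) and Weyl's inequality, $\tilde\lambda_{k+1}\ge x_*$ with probability at least $1-2e^{-cn}$. In the replicated model of (F1), the same argument bounds the $N(k+1)$-th eigenvalue below by the same $x_*$. Hence $\mu([x_*,\infty))\ge(k+1)/n$.

The choice $l=p$ gives $x_*\ge c\lambda_{k+1}$, and $l=k+1$ gives $x_*\ge b_{k+1}/2-C\lambda_{k+1}$. These prove the lower bound on $x_*$. Since $\mu$ has no positive atoms, $\theta$ exists and $\theta\ge x_*$.

(2) If $|\omega|<2\lambda_{k+1}$, use part 1. Otherwise, splitting (2) at $k$ gives $|z|\ge|\omega|(1-\sqrt{k/n})-2b_k$, and part 1 applies again.

(3) We may assume $|\omega|<\lambda_{k+1}$. Let $l=\#\{j:\lambda_j>|\omega|\}>k$. For $j\le l$ we have $|s_j|\ge1/2$, so $l\le4n$. By (9),
$$|z|\le b_l+5|\omega|\le x_*-(\delta/4)^2\lambda_{k+1}+(3C_0+5)|\omega| .$$

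(4) By (F2) and part 1, $\|Z_{>k}\Sigma_{>k}^{1/2}\|^2\le C\theta$ w.o.p. Then (F3) gives, for all $v$,
$$\|\Sigma_{\le k}^{1/2}v_{\le k}\|\le C\|Z_{\le k}\Sigma_{\le k}^{1/2}v_{\le k}\|\le C\|Z\Sigma^{1/2}v\|+C\sqrt\theta\|v\|.$$
The remaining coordinates are controlled by $\lambda_{k+1}\le C\theta$. ∎

Call $z$ *regular* if

$$|z|\asymp\theta,\qquad\lambda_{k+1}\le C|\omega|,\qquad n\eta^2\kappa\ge c\,\ell^3\theta^2 .$$

Points within $\eta/2$ of a regular point are regular with slightly worse constants. Whenever $|z|\asymp\theta$, equation (8) and Lemma 4 give $\eta\kappa\le C|\omega|\le C\theta$. In particular, regular points have $\eta\ge\theta/n$.

### A.2. Resolvent estimates

Fix a set $J$ of at most two coordinates, and let a superscript $\circ$ denote their deletion. We omit the superscript on $G$, $F$ and $u$ when $J$ is empty. Define

$$
G^\circ=(K^\circ-z)^{-1},\quad F^\circ=\Sigma^\circ Z^{\circ\top}G^\circ,\quad
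m^\circ=\tfrac1n\operatorname{tr}G^\circ,\quad u^\circ=\tfrac1n\operatorname{tr}(F^\circ Z^\circ\Sigma^\circ-\Sigma^\circ).
$$

The functions $m$, $\omega$ and $\kappa$ always refer to the full covariance.

**Lemma 5.** *If $z$ is regular, then $|\lambda_jr_j|\le C|\omega|^2/(\eta\kappa)$ for all $j$, and w.o.p.*

$$
|m^\circ-m|\le\frac{C\ell^2}{n\eta},\qquad|u^\circ-(\omega-z)|\le\frac{C\ell^2\theta^2}{n\eta},
$$
$$
\|G^\circ\|_F^2\le\frac{Cn\kappa}{|\omega|^2},\qquad\|F^\circ\|_F^2\le Cn\kappa,\qquad\|F^\circ\|\le\frac{C|\omega|}\eta .
$$

*Proof. Normalization.* By conjugation, assume $\operatorname{Im}z\ge0$. Multiply $\Sigma$, $z$ and $\omega$ by $1/|\omega|$ if $\arg z\le3\pi/4$, and by $-\mathrm i/|\omega|$ otherwise. Keep the same letters, with $m=-1/\omega$. Equation (2), the $r_j$ and $F^\circ$ are unchanged.

In the new units, put $\eta_0=\operatorname{Im}\omega$ and $\eta_1=\operatorname{Im}z$. Then

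$$|\omega|=1,\qquad\operatorname{Im}m=\eta_0>0,\qquad\operatorname{Im}\Sigma^{-1}\succeq0,\qquad0<\eta_1\le\eta_0\le1 .$$

In the second case, positivity holds because originally $\operatorname{Re}m>0$. The inequality $\eta_1\le\eta_0$ follows from $\omega-z=-n^{-1}\sum_j(\lambda_j^{-1}+m)^{-1}$.

In terms of the original quantities, $\eta_1\asymp\eta/|\omega|$ and $\eta_0/\eta_1\asymp\kappa$. In the second case all four of these are of order one, by (8) and Lemma 4. Regularity therefore gives $n\eta_0\eta_1\ge\ell^2$, and so $\eta_0/\eta_1\le n$. Also $|\lambda_jr_j|=|\lambda_j^{-1}+m|^{-1}\le1/\eta_0$, which is the first claim.

*The flow.* We drop the superscript $\circ$ from matrices. Let $Z_t$ be a matrix Brownian motion with entry variance $t/n$ and $Z_1=Z$. Put

$$
z_t=(1-t)\omega+tz,\quad\eta_t=\operatorname{Im}z_t,\quad\Lambda_t=\Sigma^{-1}+(1-t)mI,\quad
\mathcal G_t=\begin{pmatrix}-z_tI&Z_t\\Z_t^\top&-\Lambda_t\end{pmatrix}^{-1}.
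$$

The inverse exists for $t<1$ because the imaginary part is negative definite, and for $t=1$ by the Schur complement. At $t=1$ we have $\mathcal G_{11}=G^\circ$, $\mathcal G_{21}=F^\circ$ and $n^{-1}\operatorname{tr}\mathcal G_{22}=u^\circ$. Set

$$\Delta^{(1)}=\tfrac1n\operatorname{tr}\mathcal G_{11}-m,\qquad\Delta^{(2)}=\tfrac1n\operatorname{tr}\mathcal G_{22}-(\omega-z),\qquad|\Delta|=|\Delta^{(1)}|+|\Delta^{(2)}| .$$

At $t=0$ only the deleted coordinates contribute, so $|\Delta_0|\le2/(n\eta_0)$.

Regularity and (9) give $\|\Sigma_{>k}\|\le C$, $\|\Sigma_{>k}\|_F^2\le Cn$ and $|z-b_k|\le C$. If $1-t_0$ is a small enough constant, then w.o.p., for all $t\in[t_0,1]$,

$$
s_{\min}(Z_{t,\le k})\ge c,\qquad\|Z_{t,>k}\Sigma_{>k}\|\le C,\qquad\|Z_{t,>k}\Sigma_{>k}Z_{t,>k}^\top-z_tI\|\le C. \tag{10}
$$

At a fixed time this follows from (F2) and (F3). Uniformity in time follows from Doob's inequality with moments of order $n$, since norms of matrix martingales are submartingales. For the first bound, apply it to $Z_{t,\le k}-Z_{t_0,\le k}$, whose norm stays below $C\sqrt{1-t_0}$.

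Stop the flow when $|\Delta_t|$ reaches $\ell^2/(n\eta_t)$, or when $t\ge t_0$ and (10) fails. Before stopping, $|\Delta_t|\le\eta_0$.

*A priori bounds.* We claim that, before stopping,

$$\|\mathcal G_t\|\le C/\eta_t,\qquad\|\mathcal G_t\|_F^2\le Cn\eta_0/\eta_t. \tag{11}$$

For $\xi=(\xi_1,\xi_2)=\mathcal G_tv$, the Ward identity reads

$$
\operatorname{Im}(v^*\mathcal G_tv)=\eta_t\|\xi_1\|^2+\xi_2^*(\operatorname{Im}\Lambda_t)\xi_2,\qquad\operatorname{Im}\Lambda_t\succeq(1-t)\eta_0I\succeq(\eta_t-\eta_1)I. \tag{12}
$$

Also $\operatorname{Im}\operatorname{tr}\mathcal G_t\le3n\eta_0$. For $t\le t_0$ we have $(1-t)\eta_0\ge c\eta_t$, and (11) follows.

Now let $t\ge t_0$. For $j>k$, the $j$-th entry of $\Lambda_t^{-1}$ is $\lambda_j+O(|\lambda_j|^2)$. So the last two bounds in (10) persist with $\Lambda_{>k}^{-1}$ in place of $\Sigma_{>k}$. The equations for $\xi$ give

$$
\xi_{2,>k}=\Lambda_{>k}^{-1}(Z_{>k}^\top\xi_1-v_{2,>k}),
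$$
$$
Z_{\le k}\xi_{2,\le k}=v_1+(z_t-Z_{>k}\Lambda_{>k}^{-1}Z_{>k}^\top)\xi_1+Z_{>k}\Lambda_{>k}^{-1}v_{2,>k}.
$$

Hence $\|\xi\|\le C\|\xi_1\|+C\|Pv\|$, where $Pv=(v_1,\ \Lambda_{>k}^{-1}v_{2,>k},\ Z_{>k}\Lambda_{>k}^{-1}v_{2,>k})$. Here $\|P\|\le C$ and $\|P\|_F^2\le Cn$. By (12), $\eta_t\|\xi_1\|^2\le\|v\|\|\xi\|$, which gives the first bound in (11). Summing (12) over a basis of vectors $v$ gives the second.

*Dynamics.* Let $dM$ be the symmetric matrix with off-diagonal blocks $dZ_t$ and $dZ_t^\top$. Let $\mathcal G^{\rm off}$ be the off-diagonal block part of $\mathcal G$, and let $\Pi_1,\Pi_2$ be the two block projections. Itô's formula gives

$$
d\mathcal G=-\mathcal G\,dM\,\mathcal G+\mathcal G\big(\Delta^{(2)}\Pi_1+\Delta^{(1)}\Pi_2+n^{-1}\mathcal G^{\rm off}\big)\mathcal G\,dt .
$$

Take the normalized traces of both diagonal blocks, and use $\int_0^t\eta_0\eta_s^{-2}ds=t/\eta_t$.

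By (11), the martingale terms have quadratic variation at most
$$Cn^{-3}\int_0^t\|\mathcal G_s\|^2\|\mathcal G_s\|_F^2\,ds\le C(n\eta_t)^{-2}.$$
Apply the exponential martingale inequality on the $O(\ell)$ intervals where $\eta_t$ varies by a factor of two. It bounds these terms by $C\sqrt\ell/(n\eta_t)$ for all $t$ before stopping, w.o.p. The term with $\mathcal G^{\rm off}$ contributes at most $Cn^{-2}\int_0^t\|\mathcal G_s\|\|\mathcal G_s\|_F^2\,ds\le C/(n\eta_t)$.

Since $\mathcal G$ is symmetric, the remaining drifts have total modulus at most $|\Delta|\max_bn^{-1}\|\mathcal G\Pi_b\|_F^2$. Summing (12) over a basis of block $b$ gives
$$\eta_t\,n^{-1}\|\mathcal G\Pi_b\|_F^2\le\eta_0+|\Delta|+\eta_1n^{-1}\|\mathcal G\|_F^2 .$$
By (11) and $|\Delta|\le\eta_0\eta_1/\eta_t$, it follows that

$$n^{-1}\|\mathcal G\Pi_b\|_F^2\le c_t:=\frac{\eta_0-\eta_1}{\eta_t}+\frac{C\eta_0\eta_1}{\eta_t^2}.$$

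Now $\exp\int_s^tc_{t'}\,dt'\le C\eta_s/\eta_t$ and $\int_0^1c_t\,dt\le C\ell$. Grönwall's inequality yields

$$
|\Delta_t|\le\frac{C\sqrt\ell}{n\eta_t}+\int_0^t\frac{C\sqrt\ell}{n\eta_s}\,c_s\,\frac{\eta_s}{\eta_t}\,ds\le\frac{C\ell^{3/2}}{n\eta_t}.
$$

So w.o.p. the flow is never stopped. Undoing the normalization in this bound and in (11), at $t=1$, proves the lemma. ∎

Next we study the columns of
$$W(z)=z(z-\hat\Sigma)^{-1}=I-\Sigma^{1/2}Z^\top GZ\Sigma^{1/2}.$$
The summation rule requires a crude bound. On $\Omega$, for regular $z$,

$$
\|(\hat\Sigma+\theta)^{1/2}We_j\|\le Cn^2\sqrt{\lambda_j}\,|r_j|\,(1+\|g_j\|). \tag{13}
$$

To see this, note that $|r_j|\ge\theta/(n(\theta+\lambda_j))$, and that $(x+\theta)/|x-z|\le Cn$ for $x\ge0$. If $\lambda_j\ge\theta$, the left side of (13) is at most $Cn\theta\|(\hat\Sigma+\theta)^{-1/2}e_j\|\le Cn\theta/\sqrt{\lambda_j}$. If $\lambda_j<\theta$, the same comparison gives
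$$\|(\hat\Sigma+\theta)^{1/2}(W-I)e_j\|\le Cn\|\hat\Sigma^{1/2}e_j\|=Cn\sqrt{\lambda_j}\|g_j\|.$$
In this second case we assert (13) only with $W-I$ in place of $W$. Since $\|\Sigma^{1/2}e_j\|=\sqrt{\lambda_j}$ and $\|\hat\Sigma^{1/2}e_j\|=\sqrt{\lambda_j}\|g_j\|$, both cases give the bound that we use:

$$
\|\Sigma^{1/2}We_j\|+\|\hat\Sigma^{1/2}We_j\|\le Cn^2\sqrt{\lambda_j}\,|r_j|\,(1+\|g_j\|)\quad\text{on }\Omega,\text{ for all }j. \tag{14}
$$

Call a regular point *admissible* if $n\eta^2\kappa\ge\ell^{a_0}\theta^2$. The absolute constant $a_0\ge3$ is fixed in the next proof.

**Lemma 6.** *Let $z$ be admissible and $j\in J$, and extend $F^\circ g_j$ by zeros on $J$. Then*

$$
\big\|\Sigma^{1/2}We_j-\sqrt{\lambda_j}\,r_j(e_j-F^\circ g_j)\big\|\prec\sqrt{\frac{\lambda_j}n}\,\frac{\theta|r_j|}\eta .
$$

*Moreover, $\|\hat\Sigma^{1/2}(\hat\Sigma-z)^{-1}\beta\|^2\prec\kappa S(z)/|\omega|^2$.*

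*Proof.* Put $Y=Z_J\Sigma_J^{1/2}$. The Woodbury identity gives $W_{JJ}=(I+Y^\top G^\circ Y)^{-1}$ and $GY=G^\circ YW_{JJ}$. Therefore

$$
\Sigma^{1/2}We_j=\sqrt{\lambda_j}\,r_j\,U(I+E)^{-1}e_j,\qquad E=\operatorname{diag}(\lambda_ir_i)_{i\in J}\,(Z_J^\top G^\circ Z_J-mI),
$$

where $U$ has columns $e_i-F^\circ g_i$ for $i\in J$. The columns $Z_J$ are independent of $G^\circ$ and $F^\circ$. So (F4) and Lemma 5 give $\|U\|\prec\sqrt\kappa$ and

$$
\|E\|\prec\frac{|\omega|^2}{\eta\kappa}\Big(\frac{\sqrt\kappa}{|\omega|\sqrt n}+\frac1{n\eta}\Big)=\chi+\chi^2,\qquad\chi=\frac{|\omega|}{\eta\sqrt{n\kappa}}\le C\ell^{-a_0/2}.
$$

The exponent hidden in $\prec$ does not depend on $a_0$. Choose $a_0$ so that $\|E\|\le1/2$ w.o.p. The first claim follows because $\chi\sqrt\kappa\le C\theta/(\eta\sqrt n)$.

With $J=\{j\}$ we also get $\|Gg_j\|=|W_{jj}|\|G^\circ g_j\|\prec|r_j|\sqrt\kappa/|\omega|$. The second quantity in the lemma equals $\|\sum_j\beta_j\sqrt{\lambda_j}\,Gg_j\|^2$. Multiplying the $g_j$ by independent signs preserves both $G$ and the law of $Z$. By (F4), this quantity is therefore $\prec\sum_j\lambda_j\beta_j^2\|Gg_j\|^2$. Since $\sqrt{\lambda_j}\|Gg_j\|=\|\hat\Sigma^{1/2}We_j\|/|z|$, the bound (14) and the summation rule finish the proof. ∎

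### A.3. Rational filters and the location of the cutoff

For $x>0$ and an integer $R\ge2$, consider the $2R$ *nodes* $z=xe^{\mathrm i\pi(2l+1)/(2R)}$. Write $\langle\cdot\rangle$ for the average over them. A geometric series gives the familiar trapezoidal-rule filter (see [18])

$$
f_{x,R}(s):=\Big\langle\frac z{z-s}\Big\rangle=\frac1{1+(s/x)^{2R}} .
$$

The nodes satisfy $\eta\ge x/R$ and $\langle x/\eta\rangle\le C\log R$. With $\Delta=n^{-1}\operatorname{tr}G-m$, we have

$$
\operatorname{tr}f_{x,R}(K)-n\int f_{x,R}\,d\mu=-n\langle z\Delta\rangle. \tag{15}
$$

Lemma 5 controls (15) only up to logarithms. When $\theta$ lies in a gap, we need an error smaller than one, and the next proof obtains it in expectation.

**Lemma 7.** *Let $\varepsilon=n^{-1/14}$. Then w.o.p. $\tilde\lambda_{k+1}\le(1+3\varepsilon)\theta$ and $\tilde\lambda_k\ge(1-3\varepsilon)\theta$.*

*Proof.* Scale so that $\theta=1$. Take $R=\lceil n^{1/13}\rceil$ and $\max\{x_*,1/2\}\le x\le2$. Every node is regular, and
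$$|r_j|+|W_{jj}|+|\lambda_jr_j|\le CR,\qquad\sum_j|\lambda_jr_j|^2\le Cn .$$

For $J=\{j\}$, put $q_j=g_j^\top G^\circ g_j$ and $\xi_j=q_j-m$. Then $W_{jj}=(1+\lambda_jq_j)^{-1}=r_j-\lambda_jr_j\xi_jW_{jj}$. Subtract $n(1+zm)=\sum_j(1-r_j)$ from $n+z\operatorname{tr}G=\sum_j(1-W_{jj})$, and iterate the formula for $W_{jj}$. This gives

$$
nz\Delta=\sum_j\big(\lambda_jr_j^2\xi_j-\lambda_j^2r_j^3\xi_j^2+\lambda_j^3r_j^3\xi_j^3W_{jj}\big). \tag{16}
$$

Lemma 5 and the deterministic bound $|m^\circ-m|\le CR$ give $\|m^\circ-m\|_{L^3}\le C\ell^2R/n$. By Cauchy's estimate, $\mathbb Eq_j'=\mathbb E(m^\circ)'=m'+O(\ell^2R^2/n)$, where primes denote derivatives in $z$. Conditionally on $K^\circ$, the variable $q_j-m^\circ$ is centered and its square has mean $2(m^\circ)'/n$. Thus

$$\mathbb E|\xi_j|^3\le CR^3n^{-3/2},\qquad\mathbb E\xi_j^2=2m'/n+O(\ell^4R^2n^{-2}).$$

Next, $\operatorname{tr}G^\circ-\operatorname{tr}G=\lambda_jq_j'W_{jj}$, and interlacing bounds its modulus by $\pi/\eta\le CR$. Writing it as $\lambda_jr_jq_j'-\lambda_jr_j\xi_j\cdot\lambda_jq_j'W_{jj}$, we find

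$$\mathbb E\xi_j=\mathbb E\Delta+\lambda_jr_jm'/n+O(|\lambda_jr_j|R^2n^{-3/2}).$$

Substituting in (16),

$$
\Big(z-\frac1n\sum_j\lambda_jr_j^2\Big)\,n\mathbb E\Delta=-\frac{m'}n\sum_j\lambda_j^2r_j^3+O(R^5n^{-1/2}).
$$

The bracket equals $\omega\psi'(\omega)$, whose modulus is at least $|\omega|/\kappa\ge c/R$. The main term on the right equals $-\omega\omega'\psi''(\omega)/2$. So, with $\Theta(z)=\log\psi'(\omega(z))$,

$$n\mathbb E\Delta=-\tfrac12\Theta'(z)+O(R^6n^{-1/2}).$$

Since $\operatorname{Re}\psi'>0$, the function $\operatorname{Im}\Theta$ is the Poisson integral of some $\varrho$ supported on $[0,\infty)$ with $|\varrho|\le\pi/2$. Hence $\Theta'(z)=\pi^{-1}\int\varrho(s)(s-z)^{-2}ds$, and $|\langle z\Theta'\rangle|=\pi^{-1}|\int\varrho f_{x,R}'|\le1/2$. By (15),

$$
\Big|\mathbb E\operatorname{tr}(1-f_{x,R})(K)-n\int(1-f_{x,R})\,d\mu\Big|\le\tfrac14+o(1).
$$

Note that $ne^{-cR\varepsilon}\to0$. For $x=1+\varepsilon$, the expected trace is therefore at most $k+1/3$. On the event $\tilde\lambda_{k+1}>1+2\varepsilon$, the trace is at least $k+1-o(1)$. So $\tilde\lambda_{k+1}\le1+2\varepsilon$ has probability at least $1/(2n)$.

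If $1-\varepsilon<x_*$, the claim for $\tilde\lambda_k$ follows from Lemma 4. Otherwise take $x=1-\varepsilon$, so that the expected trace is at least $k-1/3$. The trace never exceeds $n$, and it is at most $k-1+o(1)$ when $\tilde\lambda_k<1-2\varepsilon$. So $\tilde\lambda_k\ge1-2\varepsilon$ has probability at least $1/(2n)$.

Intersect either event with $\Omega$. By (F4), w.o.p. $Z$ is within distance $s=C\sqrt{\ell/n}$ of some $Z'$ in the intersection. Since $Z'\in\Omega$, every unit vector $v$ satisfies

$$\big|\|Z\Sigma^{1/2}v\|-\|Z'\Sigma^{1/2}v\|\big|\le Cs\big(\|Z'\Sigma^{1/2}v\|+1\big).$$

The min-max principle and $s=o(\varepsilon)$ prove both claims. ∎

### A.4. The risk of a steep filter

For $x\in[\theta/2,2\theta]$, define $\zeta_x=x+\mathrm ih_x$ by

$$n\,h_x^2\,\kappa(\zeta_x)=\ell^{a_0+5}\theta^2. \tag{17}$$

By (8), the left side increases continuously from $0$ to $\infty$ with $h_x$. Since $1\le\kappa\le C\theta/h_x$, we have $\theta/n\le h_x\prec\theta/\sqrt n$. If $x\ge x_*$, then $\zeta_x$ is admissible.

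From now on, $h=h_\theta$, $\kappa_0=\kappa(\zeta_\theta)$ and $R=\lceil\theta/h\rceil$. Suppose that $x\ge x_*$ and $|x-\theta|\le\ell^2h$. An upper node $z$ of radius $x$ has $\eta\ge ch$ and $|z-\zeta_\theta|\le C\ell^2\eta$. Thus $\eta/|s-z|\ge c\ell^{-2}h/|s-\zeta_\theta|$ for all $s\ge0$, and so $\eta^2\kappa(z)\ge c\ell^{-4}h^2\kappa_0$. All these nodes are therefore admissible. By (15) and Lemma 5,

$$
\operatorname{tr}f_{x,R}(K)-n\int f_{x,R}\,d\mu\prec1. \tag{18}
$$

Let $f=f_{\theta,R}$, and let $\langle\cdot\rangle$ refer to its nodes. Define $L_x(s)=\min\{1,s/\theta\}^2h_x^2/|s-\zeta_x|^2$. Then

$$
|\mathbf 1\{s\le\theta\}-f(s)|\le\min\{s/\theta,\theta/s\}^{2R}\le CL_\theta(s). \tag{19}
$$

**Lemma 8.** *We have*

$$
\|\Sigma^{1/2}f(\hat\Sigma)\beta\|-\sqrt{\overline{\mathbb B}}\prec\sqrt{\frac Sn},\qquad
\frac{\sigma^2}n\sum_{\tilde\lambda_i>0}d_i\frac{1-f(\tilde\lambda_i)}{\tilde\lambda_i}-\overline{\mathbb V}\prec\frac{\sigma^2}n .
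$$

*Proof. Variance.* The function $(1-f(s))/s=\langle(s-z)^{-1}\rangle$ vanishes at $s=0$. Also $u=(z/n)\operatorname{tr}\Sigma(\hat\Sigma-z)^{-1}$, so the random term equals $\sigma^2\langle u/z\rangle$. By Lemma 5 and (7),
$$\langle u/z\rangle-\int\frac{1-f(s)}s\,d\nu_\Sigma(s)\prec\frac{\langle\theta/\eta\rangle}n\prec\frac1n .$$
By (19) and (17), replacing $1-f$ by $\mathbf 1\{s>\theta\}$ changes the integral by at most $Ch^2\kappa_0/\theta^2\prec1/n$.

*Bias: single columns.* Define

$$
w_j=\Sigma^{1/2}f(\hat\Sigma)e_j,\quad\alpha_j=\langle r_j\rangle,\quad T_j=\langle r_jF^\circ\rangle,\quad t_j(x)=\Big\langle\frac{r_j}{x-z}\Big\rangle,\quad\rho_j=\sqrt{\frac{\lambda_j}n}\Big\langle\frac{\theta|r_j|}\eta\Big\rangle .
$$

All are real, because the nodes come in conjugate pairs. For $j\in J$, Lemmas 5 and 6 give

$$
\|w_j-\sqrt{\lambda_j}(\alpha_je_j-T_jg_j)\|\prec\rho_j,\qquad\sqrt{\lambda_j/n}\,\|T_j\|\prec\rho_j. \tag{20}
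$$

By the resolvent identity, $n^{-1}\|T_j\|_F^2$ is the average of $r_j(z)r_j(z')u^\circ[z,z']$ over pairs of nodes. By (7), $\int t_j^2d\tau$ is the same average with $\omega-z$ in place of $u^\circ$. The difference $H=u^\circ-(\omega-z)$ satisfies

$$H[z,z']\prec\frac{\theta^2}{n\,\eta(z)\eta(z')}.$$

To check this, assume $\eta=\eta(z)\ge\eta(z')$. If $|z-z'|\ge\eta/4$, apply Lemma 5 at both points. Otherwise use Cauchy's formula on the circle of radius $\eta/2$ about $z$. Lemma 5 holds on a net of $n^2$ points of this circle. It extends to the whole circle because $|H'|\le Cn^{-1}\|F^\circ(z)\|_F^2+C\kappa\le C\theta/\eta$ there.

It follows that $\lambda_j(n^{-1}\|T_j\|_F^2-\int t_j^2d\tau)\prec\rho_j^2$. Put

$$B_j=\lambda_j\Big(\alpha_j^2+\int t_j^2\,d\tau\Big).$$

The matrix $T_j$ is independent of $Z_J$, and $T_jg_j$ vanishes on $J$. By (F4), the vector $\sqrt{\lambda_j}(\alpha_je_j-T_jg_j)$ has norm $\sqrt{B_j}$ up to an error $\prec\rho_j$.

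For $J=\{i,j\}$, the inner product of the two such vectors is $\sqrt{\lambda_i\lambda_j}\,g_i^\top T_i^\top T_jg_j$. Conditionally on all columns but $g_i$, it is a centered Gaussian with standard deviation $\prec\rho_i\sqrt{\lambda_j}\|T_jg_j\|$. Together with (20), this proves for all $i,j$ that

$$
w_i^\top w_j-\mathbf 1\{i=j\}B_j\prec\rho_i\sqrt{B_j}+\rho_j\sqrt{B_i}+\rho_i\rho_j. \tag{21}
$$

*Bias: combining the columns.* Let $B_f=\sum_j\beta_j^2B_j$ and $\rho^2=\sum_j\beta_j^2\rho_j^2$. Cauchy–Schwarz gives $\rho^2\le\langle\theta/\eta\rangle^2S/n\prec S/n$.

Multiplying the columns of $Z$ by independent signs multiplies $w_i^\top w_j$ by the product of the $i$-th and $j$-th signs. So (F4) gives

$$\sum_{i\ne j}\beta_i\beta_j\,w_i^\top w_j\prec\Big(\sum_{i\ne j}\beta_i^2\beta_j^2(w_i^\top w_j)^2\Big)^{1/2}.$$

Minkowski's inequality gives $\sqrt{B_j}\le\sqrt{\lambda_j}\langle|r_j|\sqrt\kappa\rangle\le C\sqrt n\rho_j$. This and (14) allow us to apply the summation rule to (21), both on the diagonal and in the last sum. We obtain $\|\sum_j\beta_jw_j\|^2-B_f\prec\rho\sqrt{B_f}+\rho^2$. Treating the cases $\sqrt{B_f}\ge\rho$ and $\sqrt{B_f}<\rho$ separately,

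$$\|\Sigma^{1/2}f(\hat\Sigma)\beta\|-\sqrt{B_f}\prec\sqrt{S/n}.$$

*Bias: identifying the formula.* Let $\Psi_z(x)=\omega(z)/(z-x)$. By (3) and $r_j=\omega/(\omega-\lambda_j)$,

$$
\int x\,\Psi_z\Psi_{z'}\,d\nu_j=-\omega(z)\omega(z')\,r_j[z,z']=\lambda_jr_j(z)r_j(z')\,\omega[z,z']. \tag{22}
$$

By (7), $\omega[z,z']=1+\int(x-z)^{-1}(x-z')^{-1}d\tau$. In the norm of $L^2(x\,d\nu_\beta)$, we therefore have

$$B_f=\|\langle\Psi_z\rangle\|^2,\qquad\|\Psi_z\|^2=\kappa(z)S(z).$$

On the full circle $z=\theta e^{\mathrm i\vartheta}$, the mean of $z/(z-x)$ is $q(x)=\mathbf 1\{x<\theta\}$. By (7), the mean of $\Psi_z(x)$ is $q(x)-\int q[x,s]\,d\nu_\Sigma(s)=\varphi(x)$ for $x\ne\theta$. Fubini's theorem applies because $\nu_\Sigma$ has a bounded density near $\theta$. Thus $\langle\Psi_z\rangle$ is the midpoint rule for $\varphi$, and it remains to bound its error.

By (8), $\kappa(\theta e^{\mathrm i\vartheta})$ decreases with $|\vartheta|\in(0,\pi]$. So for $|\vartheta|\ge\pi/R$ we have $\|\Psi_z\|^2\le C\kappa_0S$. Since $|\omega'|\le\kappa\le C|\omega|/\eta$, we also have $\|\partial_\vartheta\Psi_z\|\le C(\theta/\eta)\|\Psi_z\|$. These arcs contribute an error of at most $C\ell\sqrt{\kappa_0S}/R$.

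For $0<\vartheta<\pi/R$, monotonicity along vertical lines gives
$$\operatorname{Im}\omega(\theta e^{\mathrm i\vartheta})\le\operatorname{Im}\omega(\theta\cos\vartheta+4\mathrm ih)\le Ch\kappa_0 .$$
Hence $\|\Psi_z\|^2\le C\kappa_0S/(R|\vartheta|)$ on the two remaining arcs. Their integrals and their midpoint terms are at most $C\sqrt{\kappa_0S}/R$. By (17), $\|\langle\Psi_z\rangle-\varphi\|\prec\sqrt{S/n}$. Since $\|\varphi\|^2=\overline{\mathbb B}$, the lemma follows. ∎

### A.5. From the filter to the top $k$ components

*Proof of Theorem 1.* Put $\gamma_i=\mathbf 1\{i>k\}-f(\tilde\lambda_i)$, which vanishes when $\tilde\lambda_i=0$. By Lemma 8, for (5) it suffices to show that

$$
\Big\|\Sigma^{1/2}\sum_i\gamma_i\tilde u_i\tilde u_i^\top\beta\Big\|\prec\sqrt{\frac Sn},\qquad\sum_{\tilde\lambda_i>0}\frac{|\gamma_i|d_i}{\tilde\lambda_i}\prec1. \tag{23}
$$

Let $\mathcal X$ be a grid of spacing $\theta/n$, containing $\theta$, in the interval
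$$I=[\max\{x_*,(1-3\varepsilon)\theta\},\,(1+3\varepsilon)\theta].$$
The points $\zeta_x$ for $x\in\mathcal X$ are admissible and lie in the annulus that defines $S$. There are at most $n$ of them, so w.o.p. Lemmas 5 and 6 hold at all of them.

We claim that w.o.p. there is a set $\mathcal X_0\subset\mathcal X$ with $|\mathcal X_0|\prec1$ such that

$$|\gamma_i|\le C\ell^4\max_{x\in\mathcal X_0}L_x(\tilde\lambda_i)\quad\text{for all }i. \tag{24}$$

Call $i$ *misplaced* if $i>k$ and $\tilde\lambda_i>\theta$, or if $i\le k$ and $\tilde\lambda_i\le\theta$. By (19), the point $x=\theta$ handles all other indices. It also handles misplaced indices with $|\tilde\lambda_i-\theta|\le2\ell^2h$. By Lemmas 4 and 7, each remaining misplaced eigenvalue lies in $I$. It is then within $\theta/n\le h_x$ of a grid point $x$, where $L_x(\tilde\lambda_i)\ge c$. So we only need to count these remaining indices.

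Suppose $N_+$ of them lie above $\theta$, and take $x=\theta+\ell^2h$. If $N_+\ge1$, then
$$\operatorname{tr}(1-f_{x,R})(K)\ge k+N_+-1,\qquad n\int(1-f_{x,R})\,d\mu\le k+1,$$
because $ne^{-c\ell^2}\le1$. By (18), $N_+\prec1$.

Suppose $N_-$ of them lie below $\theta$, and take $x=\theta-\ell^2h$. If $x<x_*$, then $N_-=0$ by Lemma 4. Otherwise, when $N_-\ge1$, the trace is at most $k-N_-+1$ and the integral term is at least $k-1$. Again (18) gives $N_-\prec1$. This proves (24).

Assign each index to a point of $\mathcal X_0$ that attains the maximum in (24). It suffices to prove (23) for the indices assigned to one $x$. Write $\zeta=\zeta_x$. Their part of the first sum factors as

$$
\frac{h_x^2}\theta\,\Big[\Sigma^{1/2}\hat\Sigma^{1/2}(\hat\Sigma-\zeta)^{-1}\Big]\,\Gamma\,\Big[\hat\Sigma^{1/2}(\hat\Sigma-\zeta)^{-1}\beta\Big],
$$

where $\Gamma$ is diagonal in the basis $(\tilde u_i)$ and $\|\Gamma\|\le C\ell^4$. The first bracket has norm $\|F(\zeta)\|$. By Lemmas 5 and 6 and (17), the whole vector has norm

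$$
\prec\frac{h_x^2}\theta\cdot\frac{|\omega|}{h_x}\cdot\frac{\sqrt{\kappa S}}{|\omega|}=\frac{h_x\sqrt{\kappa S}}\theta\prec\sqrt{\frac Sn}.
$$

Their part of the second sum is at most

$$
\frac{C\ell^4h_x^2}{\theta^2}\sum_i\frac{d_i\tilde\lambda_i}{|\tilde\lambda_i-\zeta|^2}=\frac{C\ell^4h_x^2}{\theta^2}\|F(\zeta)\|_F^2\prec\frac{nh_x^2\kappa}{\theta^2}\prec1 .
$$

This proves (23). Absorbing the constants into one more power of $\ell$ gives (5).

For (6), Lemma 4 gives $|\omega|\le C_1\theta$ on the annulus. For $\lambda_j\le2C_1\theta$, use $|r_j|^2\le2+2|s_j|^2$ and $\sum_j|s_j|^2<n$. For the other indices, use $|r_j|\le2C_1\theta/\lambda_j$. ∎

## Appendix B. Proof of Theorem 2

All the $s_j$ are equal, so $|r_j|\le1+\sqrt{n/p}\le3$ and $S\le9\|\beta\|^2$. We have $\sqrt{\mathbb B}=|\tilde u_p^\top\beta|$, and $\tilde u_p$ is uniform on the sphere up to sign. Hence $\sqrt{p\,\mathbb B}/\|\beta\|$ converges in law to $|\mathcal N(0,1)|$.

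Also $n\mathbb V/\sigma^2=\operatorname{tr}\hat\Sigma^{-1}-1/\tilde\lambda_p$. By (F3) and the Marchenko–Pastur law, $\tilde\lambda_p\to(1-2^{-1/2})^2$ in probability. The function $1/x$ is analytic near the limiting spectrum. The central limit theorem for linear spectral statistics [2, Theorem 1.1] therefore shows that $\operatorname{tr}\hat\Sigma^{-1}$, minus a deterministic centering, converges to a nondegenerate Gaussian.

Both limit laws are continuous, so the distribution functions converge uniformly. For large $n$, every interval of a small enough fixed length thus has probability at most $1/2$. ∎

## Appendix C. Proof of Corollary 3

Constants may now depend on the model, and all random bounds hold w.o.p. By Lemma 7, Weyl's inequality and (F2),
$$\theta\le2\tilde\lambda_k\le2\|Z_{\ge k}\Sigma_{\ge k}Z_{\ge k}^\top\|\le Ck^{-\alpha}.$$
So (6) gives $S/n\le C(k^{-\gamma}+1/n)$.

For the bias, average (22) over the full circle in both variables. This is justified because $r_j$ is bounded and $\sqrt\kappa$ is integrable there. Dropping the nonnegative term with $\tau$ gives
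$$\overline{\mathbb B}\ge\sum_j\lambda_j\beta_j^2\,\nu_j([0,\theta])^2 .$$
Since $\sum_j\nu_j((\theta,\infty))=k$, at least $k$ of the first $3k$ indices have $\nu_j([0,\theta])\ge1/2$. Hence $\overline{\mathbb B}\ge ck^{1-\gamma}$.

For the variance, split $Z\Sigma^{1/2}\tilde u_i$ at coordinate $\min\{n,p\}$. By (F2), $\sqrt{\tilde\lambda_i}\le C\sqrt{d_i}+Cn^{-\alpha/2}$. By (F3), $\tilde\lambda_i\ge c\lambda_i$ for $i\le k$. So $d_i\ge c\tilde\lambda_i$ for all $i\le\min\{k,cn\}$, and $\mathbb V\ge ck/n$. By (5) and the lower bound on $k$, also $\overline{\mathbb V}\ge ck/n$.

Consequently $(S+\sigma^2)/n\le C(\overline{\mathbb B}+\overline{\mathbb V})/k$. Theorem 1 now bounds the relative error by $C(\ell^ak^{-1/2}+\ell^{2a}k^{-1})\le C\ell^ak^{-1/2}$. ∎
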